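# A Short Convergence Proof for the Multiplier-Penalty Method for Jointly Convex Games in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Karl, Steck and Wachsmuth proved that every weak limit point of their multiplier-penalty method for jointly convex generalized Nash equilibrium problems (GNEPs) in Banach spaces is a normalized equilibrium. Their hypotheses are differentiable data, a nonempty feasible set, a weakly lower semicontinuous Nikaido–Isoda function, and subproblem residuals that tend to zero. We give a shorter proof under the same hypotheses. Feasibility and optimality follow together from one inequality, in which the multiplier update is tested with an arbitrary element of the polar cone. We also shorten the proofs of their two supplementary theorems: strong convergence for strongly monotone games in reflexive spaces, and boundedness of the multipliers when the iterates converge to a point satisfying the Zowe–Kurcyusz condition.

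## 1 Introduction

Consider a game in which player $\nu\in\{1,\dots,N\}$ chooses a strategy $x^\nu$ in a real Banach space $X_\nu$. Put $X:=X_1\times\dots\times X_N$ and split $x\in X$ as $(x^\nu,x^{-\nu})$. Given the other strategies $x^{-\nu}$, player $\nu$ faces the problem

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad (x^\nu,x^{-\nu})\in\mathcal F. \tag{1}$$

Each $\theta_\nu:X\to\mathbb R$ is convex and continuously differentiable in $x^\nu$. The shared feasible set is assumed nonempty and has the form

$$\mathcal F=\{x\in C: g(x)\in K\},\qquad C=C_1\times\dots\times C_N. \tag{2}$$

Here the sets $C_\nu\subseteq X_\nu$ are closed and convex, $K$ is a closed convex cone in a Banach space $Y$, and $g:X\to Y$ is continuously differentiable and concave with respect to $K$.

Normalized equilibria of such games go back to Rosen [12]. Safeguarded augmented Lagrangian methods [3] were applied to finite-dimensional GNEPs in [7], and to the present setting by Kanzow, Karl, Steck and Wachsmuth [6]. The main convergence result of that paper, [6, Thm. 4.5], says that weak limit points of the iterates are normalized equilibria. It requires that the Nikaido–Isoda function be weakly lower semicontinuous and that the subproblems be solved with vanishing residuals.

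The proof in [6] has three stages:

1. Feasibility of weak limit points is obtained from a case distinction and a contradiction argument. This rests on the convexity of shifted squared distance functions composed with $g$ [6, Lemmas 2.4, 4.1, 4.3].
2. A second case distinction gives a one-sided asymptotic complementarity condition [6, Lemma 4.4].
3. Optimality is derived from that condition.

The later treatment of variational inequalities in [8, Sec. 5] has the same three stages.

We show that the first stage can be dropped. The complementarity estimate is the case $\mu=0$ of an estimate that holds for every $\mu$ in the polar cone, and the general case takes only one line. After a single passage to the limit, $\mu=0$ gives optimality and large $\mu$ gives feasibility.

The ingredients have precedents. Our estimate for the multiplier update is the projection inequality behind Rockafellar's proximal point interpretation of the method [11]. For safeguarded methods in finite-dimensional convex optimization, that interpretation is developed in [4]. Testing with a free multiplier is a familiar device in complexity analysis. The closest instance we know is due to Xu [13, Lemma 1, Thm. 3], who sums such inequalities over the iterations to obtain rates for convex programs with a KKT point. The splitting of the constraint value and the use of the penalty rule come from [6, Lemma 4.4] and [8, Lemma 5.3]. Our contribution is the observation that, with a bounded safeguard, the free-multiplier inequality for a single iteration already proves the whole theorem of [6].

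Sections 2 and 3 fix the setting and recall the algorithm. Section 4 contains the proof of the main theorem. Section 5 treats the two supplementary theorems, and Section 6 concludes. No result of [6] is used in any proof.

**Notation:** We write $\langle\cdot,\cdot\rangle$ for duality pairings, $(\cdot,\cdot)$ for scalar products, and $\rightharpoonup$ for weak convergence. A weak limit point is the weak limit of a subsequence. The polar cone of $S$ is $S^\circ=\{\varphi:\langle\varphi,s\rangle\le0\ \forall s\in S\}$, and $S^+=-S^\circ$. For convex $S$ and $x\in S$, the radial cone is $\mathcal R_S(x)=\{t(s-x):t\ge0,\ s\in S\}$, and the tangent cone $\mathcal T_S(x)$ is its closure. Derivatives are Fréchet derivatives.

## 2 Preliminaries

This section collects definitions and a few standard facts from convex analysis.

### 2.1 Normalized Equilibria

The Nikaido–Isoda function [10] and the operator of partial derivatives are

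$$\Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big],\qquad F(x):=\big(D_{x^1}\theta_1(x),\dots,D_{x^N}\theta_N(x)\big)\in X^*.$$

**Definition 2.1.** *A point $\bar x\in\mathcal F$ is a normalized equilibrium if $\Psi(\bar x,y)\le0$ for all $y\in\mathcal F$.*

Convexity and differentiability of $\theta_\nu$ in $x^\nu$ give

$$\Psi(x,y)\le\langle F(x),x-y\rangle=\lim_{t\downarrow0}\tfrac1t\,\Psi\big(x,x+t(y-x)\big). \tag{3}$$

Our continuity hypothesis is the one made in [6].

**Assumption 2.2.** *For every $y$, the function $\Psi(\cdot,y)$ is weakly lower semicontinuous.*

Section 4 needs only the sequential form of this assumption.

### 2.2 Cones and Concavity

As in [6], the constraint is penalized in a Hilbert space. We are given a continuous linear embedding $e:Y\to H$ into a real Hilbert space and a closed convex cone $K_H\subseteq H$ with $e^{-1}(K_H)=K$. We put $G:=e\circ g$, so that $g(x)\in K$ if and only if $G(x)\in K_H$.

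Let $h_+$ and $h_-$ be the projections of $h\in H$ onto $K_H$ and $K_H^\circ$. Both are positively homogeneous in $h$, and Moreau's decomposition [9] states that

$$h=h_++h_-,\qquad (h_+,h_-)=0. \tag{4}$$

The function $h\mapsto\frac12\|h_-\|^2$ has gradient $h_-$ [2, Cor. 12.30].

Concavity of $g$ means that

$$g(\alpha x+(1-\alpha)y)-\alpha g(x)-(1-\alpha)g(y)\in K\qquad\forall x,y\in X,\ \alpha\in[0,1].$$

In particular, the closed set $\mathcal F$ is convex. Applying $e$ and pairing with $\mu\in K_H^\circ$ shows that $x\mapsto(\mu,G(x))$ is convex. Hence

$$(\mu,G'(x)(y-x))\le(\mu,G(y)-G(x))\qquad\forall x,y\in X,\ \mu\in K_H^\circ, \tag{5}$$

and (5) shows that $(\mu,G(\cdot))$ is weakly lower semicontinuous.

## 3 The Multiplier-Penalty Method

The following is [6, Alg. 3.2]. We omit the stopping test, since the results concern infinite runs.

**Algorithm 3.1.**

*(S.0) Fix $(x_0,\lambda_0)\in X\times H$, a bounded set $B\subseteq K_H^\circ$, and numbers $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$. Set $k:=0$.*

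*(S.1) Pick $w_k\in B$. Let $x_{k+1}$ approximately solve (see Assumption 3.2) the game in which player $\nu$ minimizes*

$$L_k^\nu(x):=\theta_\nu(x)+\frac{\rho_k}2\big\|(G(x)+w_k/\rho_k)_-\big\|^2\quad\text{over }x^\nu\in C_\nu.$$

*(S.2) Put*

$$\lambda_{k+1}:=(w_k+\rho_kG(x_{k+1}))_-,\qquad V_k:=\big\|G(x_{k+1})-(G(x_{k+1})+w_k/\rho_k)_+\big\|.$$

*(S.3) If $k=0$ or $V_k\le\tau V_{k-1}$, put $\rho_{k+1}:=\rho_k$. Otherwise put $\rho_{k+1}:=\gamma\rho_k$. Increase $k$ by one and return to (S.1).*

The accuracy required in (S.1) is that of [6, Assumption 3.3].

**Assumption 3.2.** *There is a sequence $\varepsilon_k\to0$ in $X^*$ such that, for all $k$ and $\nu$,*

$$x_{k+1}\in C\quad\text{and}\quad D_{x^\nu}L_k^\nu(x_{k+1})-\varepsilon_k^\nu\in\mathcal T_{C_\nu}(x_{k+1}^\nu)^+.$$

By the chain rule, $D_{x^\nu}L_k^\nu(x_{k+1})=D_{x^\nu}\theta_\nu(x_{k+1})+D_{x^\nu}G(x_{k+1})^*\lambda_{k+1}$. Testing the inclusion with $y^\nu-x_{k+1}^\nu$ and summing over $\nu$ therefore gives

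$$\langle F(x_{k+1})-\varepsilon_k,\,x_{k+1}-y\rangle\le\big(\lambda_{k+1},G'(x_{k+1})(y-x_{k+1})\big)\qquad\forall y\in C. \tag{6}$$

## 4 Convergence to Normalized Equilibria

From now on, $(x_k,\lambda_k)$ is a sequence generated by Algorithm 3.1. We need one lemma.

**Lemma 4.1.** *Let Assumption 3.2 hold. For each $\mu\in K_H^\circ$ there are numbers $\delta_k(\mu)\to0$ such that, for all $k$ and all $y\in\mathcal F$,*

$$(\mu-\lambda_{k+1},G(x_{k+1}))\le\delta_k(\mu), \tag{7}$$

$$\langle F(x_{k+1})-\varepsilon_k,\,x_{k+1}-y\rangle+(\mu,G(x_{k+1}))\le\delta_k(\mu). \tag{8}$$

*Proof.* Write $G(x_{k+1})=s_k+r_k$ with $s_k:=(G(x_{k+1})+w_k/\rho_k)_+\in K_H$. Then $\|r_k\|=V_k$ and $(\mu,s_k)\le0$. By (4), $\lambda_{k+1}=w_k+\rho_kr_k$ and $(\lambda_{k+1},s_k)=0$. With $a:=\sup_{w\in B}\|\mu-w\|<\infty$, we get

$$(\mu-\lambda_{k+1},G(x_{k+1}))\le(\mu-w_k-\rho_kr_k,\,r_k)\le aV_k-\rho_kV_k^2\le\min\Big\{aV_k,\frac{a^2}{4\rho_k}\Big\}=:\delta_k(\mu).$$

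If the test in (S.3) fails infinitely often, then $\rho_k\to\infty$, and otherwise $V_k\to0$. Thus $\delta_k(\mu)\to0$, which proves (7).

For $y\in\mathcal F$ we have $(\lambda_{k+1},G(y))\le0$. So (6) and (5) give

$$\langle F(x_{k+1})-\varepsilon_k,\,x_{k+1}-y\rangle\le(\lambda_{k+1},G(y)-G(x_{k+1}))\le-(\lambda_{k+1},G(x_{k+1})).$$

Adding (7) yields (8). $\square$

We can now prove [6, Thm. 4.5], including the feasibility assertion [6, Lemma 4.3].

**Theorem 4.2.** *Under Assumptions 2.2 and 3.2, each weak limit point $\bar x$ of $(x_k)$ belongs to $\mathcal F$ and is a normalized equilibrium.*

*Proof.* Let $x_{k+1}\rightharpoonup\bar x$ along a subsequence. This subsequence is bounded, and $\bar x\in C$ because $C$ is closed and convex. For $y\in\mathcal F$ and $\mu\in K_H^\circ$, (3) and (8) give

$$\Psi(x_{k+1},y)+(\mu,G(x_{k+1}))\le\langle\varepsilon_k,x_{k+1}-y\rangle+\delta_k(\mu).$$

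The right-hand side tends to zero along the subsequence, and both terms on the left are weakly lower semicontinuous in $x_{k+1}$. Hence $\Psi(\bar x,y)+(\mu,G(\bar x))\le0$. Taking $\mu=t\,G(\bar x)_-$ and using (4), we obtain

$$\Psi(\bar x,y)+t\,\|G(\bar x)_-\|^2\le0\qquad\forall y\in\mathcal F,\ t\ge0.$$

Since $\mathcal F\ne\emptyset$, letting $t\to\infty$ gives $G(\bar x)_-=0$, so $\bar x\in\mathcal F$. The choice $t=0$ is the equilibrium condition. $\square$

## 5 Further Convergence Results

We turn to [6, Thms. 5.1 and 5.2]. Their proofs in [6] use Assumption 2.2 through the results of Section 4 of that paper, and we list it explicitly.

### 5.1 Strong Convergence of the Iterates

The existence part of the next theorem uses Ky Fan's inequality [5] in the following form. Let $M\subseteq X$ be nonempty, convex and weakly compact. Let $f:M\times M\to\mathbb R$ be weakly lower semicontinuous in its first argument and concave in its second, with $f(x,x)=0$ for all $x\in M$. Then some $\bar x\in M$ satisfies $f(\bar x,y)\le0$ for all $y\in M$.

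**Theorem 5.1.** *Let $X$ be reflexive and let Assumption 2.2 hold. Suppose that, for some $c>0$,*

$$\langle F(x)-F(y),x-y\rangle\ge c\|x-y\|^2\qquad\forall x,y\in C. \tag{9}$$

*Then exactly one normalized equilibrium $\bar x$ exists. If Assumption 3.2 also holds, then $x_k\to\bar x$ in norm.*

*Proof.* Existence and uniqueness follow by the standard argument. Fix $y_0\in\mathcal F$ and $R>\|F(y_0)\|/c$, and apply Ky Fan's inequality to $\Psi$ on $M:=\{y\in\mathcal F:\|y-y_0\|\le R\}$. By (3), the resulting point satisfies $\langle F(\bar x),\bar x-y\rangle\le0$ for all $y\in M$. Taking $y=y_0$ and using (9) gives $\|\bar x-y_0\|<R$. By convexity of $\mathcal F$, the inequality therefore extends to all $y\in\mathcal F$, and by (3) it characterizes normalized equilibria. Adding these inequalities for two equilibria and using (9) shows that they coincide.

For the convergence, combine (9) with (8) for $y=\bar x$ and $\mu=0$:

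$$c\|x_{k+1}-\bar x\|^2\le\langle\varepsilon_k-F(\bar x),\,x_{k+1}-\bar x\rangle+\delta_k(0).$$

This shows that $(x_k)$ is bounded. Reflexivity, Theorem 4.2 and uniqueness then give $x_k\rightharpoonup\bar x$, so the right-hand side tends to zero. $\square$

### 5.2 Boundedness and Limit Points of the Multipliers

We call $\bar\lambda\in Y^*$ a Lagrange multiplier at $\bar x\in\mathcal F$ if

$$F(\bar x)+g'(\bar x)^*\bar\lambda\in\mathcal T_C(\bar x)^+,\qquad\bar\lambda\in K^\circ,\qquad\langle\bar\lambda,g(\bar x)\rangle=0.$$

The computed multipliers act on $Y$ through $\ell_k:=e^*\lambda_{k+1}\in K^\circ$.

The proof of the next result in [6] uses the generalized open mapping theorem of Zowe and Kurcyusz [14]. After a rescaling, the ordinary uniform boundedness principle suffices. A related Baire category argument for multiplier sequences appears in [1].

**Theorem 5.2.** *Let Assumptions 2.2 and 3.2 hold. Suppose that $x_k\to\bar x$ and that*

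$$g'(\bar x)\mathcal R_C(\bar x)-\mathcal R_K(g(\bar x))=Y. \tag{10}$$

*Then $(\ell_k)$ is bounded in $Y^*$, and each of its weak-$*$ limit points is a Lagrange multiplier at $\bar x$.*

*Proof.* By Theorem 4.2, $\bar x\in\mathcal F$. For $y\in C$ and $z\in K$, put

$$u_k:=g(x_{k+1})+g'(x_{k+1})(y-x_{k+1})-z,\qquad u:=g(\bar x)+g'(\bar x)(y-\bar x)-z.$$

Combining (3), (6), the case $\mu=0$ of (7), and $\langle\ell_k,z\rangle\le0$ gives

$$\langle\ell_k,u_k\rangle\ge\Psi(x_{k+1},y)-\langle\varepsilon_k,x_{k+1}-y\rangle-\delta_k(0).$$

Hence

$$\liminf_{k\to\infty}\,\langle\ell_k,u_k\rangle\ge\Psi(\bar x,y). \tag{11}$$

Moreover, $\|u_k-u\|\le(1+\|y-\bar x\|)\eta_k$, where

$$\eta_k:=\|g(x_{k+1})-g(\bar x)\|+\|g'(x_{k+1})-g'(\bar x)\|+\|g'(x_{k+1})(x_{k+1}-\bar x)\|\to0$$

does not depend on $y$ or $z$. The functionals $\hat\ell_k:=\ell_k/(1+\eta_k\|\ell_k\|)$ therefore satisfy $\inf_k\langle\hat\ell_k,u\rangle>-\infty$.

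The set of all $v\in Y$ with $\inf_k\langle\hat\ell_k,v\rangle>-\infty$ is a convex cone. It contains $g'(\bar x)(C-\bar x)$, by the choice $z=g(\bar x)$, and $g(\bar x)-K$, by the choice $y=\bar x$. By (10), it is all of $Y$. Considering $\pm v$, we see that $(\hat\ell_k)$ is pointwise bounded. The uniform boundedness principle now gives a constant $m$ with

$$\|\ell_k\|\le m(1+\eta_k\|\ell_k\|)\qquad\forall k.$$

As $\eta_k\to0$, the sequence $(\ell_k)$ is bounded.

Let $\bar\lambda$ be a weak-$*$ limit point. Since $\langle\ell_k,u_k-u\rangle\to0$, (11) implies

$$\langle\bar\lambda,\,g(\bar x)+g'(\bar x)(y-\bar x)-z\rangle\ge\Psi(\bar x,y)\qquad\forall y\in C,\ z\in K.$$

For $y=\bar x$, the choices $z=0$ and $z=2g(\bar x)$ give $\langle\bar\lambda,g(\bar x)\rangle=0$, and then arbitrary $z$ gives $\bar\lambda\in K^\circ$. For $z=g(\bar x)$, replace $y$ by $\bar x+t(y-\bar x)$, divide by $t$, and let $t\downarrow0$. By (3), this yields $\langle F(\bar x)+g'(\bar x)^*\bar\lambda,y-\bar x\rangle\ge0$ for all $y\in C$, which is the remaining condition. $\square$

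## 6 Final Remarks

The main theorem of [6] follows from one estimate for the multiplier update, two gradient inequalities, and one passage to the limit. The convexity of the shifted penalty terms, the separate feasibility argument, and one of the two case distinctions are not needed. As in [6], Theorem 4.2 requires no constraint qualification, reflexivity or monotonicity.

The argument does use the standing hypothesis $\mathcal F\neq\emptyset$. It therefore does not replace [8, Lemma 5.2], which also describes the limit points of infeasible problems. We have not revisited the solvability of the subproblems or the optimal control applications in [6].
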